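# A PARABOLIC $L_1$ ESTIMATE AND THE EXACT REALIZATION OF NONDEGENERATE SLIDING MODES IN STOCHASTIC CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $L_1$ estimate is established for parabolic operators whose coefficients are only integrable with respect to a solution of the Fokker–Planck equation. It implies that a sliding mode (relaxed control) of a diffusion with controlled drift and noise is realized exactly by an ordinary control in the weak formulation, provided that the coefficients are integrable along the mode and its averaged diffusion matrix is nonsingular almost everywhere. The ordinary process has the same joint law of state and control at almost every time. It can be coupled with the sliding mode so as to be arbitrarily close to it and to have almost surely the same endpoints. No continuity, convexity or Lyusternik condition is required.

A singular diffusion matrix is allowed where the control only shifts the drift along the noise. For finitely many control values, no weaker coordinate-invariant pointwise condition suffices. For compact control sets, bounded continuous data and nonsingular noise, optimal ordinary controls are shown to exist, without convexity, in feasible problems with closed constraints on the law of the state.

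**Key words:** sliding modes, controlled diffusion, occupation measure, Fokker–Planck equation, bang-bang principle.

## 1. AN ESTIMATE FOR A LINEAR PARABOLIC OPERATOR

Consider in the strip $Q=(0,T)\times\mathbb R^m$ the operator

$$A\varphi=\varphi_t+f(t,x)\cdot\nabla\varphi+a(t,x):D^2\varphi. \tag{1}$$

Here $f$ is a Borel vector function, $a$ is a Borel symmetric nonnegative matrix, $a:H=\operatorname{tr}(aH)$, and $\nabla$, $D^2$ refer to $x$. Let $\rho=\rho_t(dx)\,dt$, where $\rho_t$ are probability measures. We say that $\rho$ *solves the Fokker–Planck equation* for $A$ if

$$\int(|f|+\operatorname{tr}a)\,d\rho<\infty,\qquad \int A\varphi\,d\rho=0\quad\forall\,\varphi\in C_c^\infty(Q). \tag{2}$$

We will use the *superposition principle* (Figalli, 2008, for bounded coefficients; Trevisan, 2016, Remark 2.3 and Theorem 2.5). It states that under (2) the family $\rho_t$ has a weakly continuous version on $[0,T]$, and there is a continuous process $y(t)$ with the laws $\rho_t$ such that $y(t)-y(0)-\int_0^tf(s,y(s))\,ds$ is a martingale with quadratic variation $2\int_0^ta(s,y(s))\,ds$.

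Put $\mathcal D=C_c^\infty([0,T)\times\mathbb R^m)$. These functions vanish near $t=T$, but not necessarily at $t=0$. Matrices carry the operator norm, and $B_R$ is the open ball of radius $R$ about the origin of $\mathbb R^m$. The main results, Theorems 3 and 4 below, rest on the following estimate.

**Theorem 1.** Let $\rho$ satisfy (2), and let $S\subset Q$ be a compact set such that $\rho(S)>0$ and $a\ge\theta I$ on $S$ for some $\theta>0$. Then there is a constant $C$ such that

$$\min_S\,(|\nabla\varphi|+|D^2\varphi|)\ \le\ C\int|A\varphi|\,d\rho\qquad\forall\,\varphi\in\mathcal D. \tag{3}$$

**Proof.** Set

$$c=\rho(S),\quad M=1+\int(|f|+\operatorname{tr}a)\,d\rho,\quad \delta=\frac c{4M},\quad \kappa=\frac{c\,\theta^m}{8}\operatorname{mes}B_{\delta/2}.$$

Choose an integer $J$ with $J\kappa>\operatorname{mes}S+1$, and put $C=4J(\delta+2/\theta)/c$. By homogeneity, it suffices to show that the left side of (3) is at most $C$ whenever $\int|A\varphi|\,d\rho<1$. Fix such a $\varphi$, and take $0<t_1<t_2<T$ such that $S\subset(t_1,t_2)\times\mathbb R^m$ and $\varphi=0$ for $t\ge t_2$.

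a) *Smoothing.* For small $\varepsilon>0$, let $\eta\ge0$ be a smooth function with integral $1-\varepsilon$, supported in the $\varepsilon$-ball of $\mathbb R^{m+1}$. Let $\gamma$ be the heat kernel, $\gamma_t=\Delta\gamma$. On $Q'=[t_1,t_2]\times\mathbb R^m$ define the smooth functions

$$p=\eta*\rho+\varepsilon\gamma,\quad f_\varepsilon=\frac{\eta*(f\rho)}p,\quad a_\varepsilon=\frac{\eta*(a\rho)+\varepsilon\gamma I}p,\quad e=\frac{\eta*(\chi_S\rho)}p.$$

Each $p(t,\cdot)$ is a probability density. By linearity, $p$ solves on $Q'$ the Fokker–Planck equation for the operator $A_\varepsilon$ with coefficients $f_\varepsilon,a_\varepsilon$. If $S_\varepsilon$ is the closed $\varepsilon$-neighborhood of $S$, then

$$0\le e\le1,\qquad e=0\ \text{ outside }S_\varepsilon,\qquad a_\varepsilon\ge\theta eI,\qquad \det a_\varepsilon>0. \tag{4}$$

The derivatives of $\varphi$ are Lipschitz continuous, so $pA_\varepsilon\varphi-\eta*((A\varphi)\rho)\to0$ in $L_1(Q')$ as $\varepsilon\to0$. Hence, for integrals over $Q'$,

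$$\int ep\to c,\qquad \limsup\int(|f_\varepsilon|+\operatorname{tr}a_\varepsilon)\,p\le M,\qquad \limsup\int|A_\varepsilon\varphi|\,p<1.$$

Write $|v|_\varepsilon=(|v|^2+\varepsilon^2)^{1/2}$ and introduce the smooth function

$$h=e-\delta\,(|f_\varepsilon|_\varepsilon+\operatorname{tr}a_\varepsilon)-\frac c4\,|A_\varepsilon\varphi|_\varepsilon.$$

Then $hp\in L_1(Q')$ and $\liminf\int hp\ge c/2$. From now on, $\varepsilon$ is so small that $\int hp>c/3$ and $\operatorname{mes}S_\varepsilon\le\operatorname{mes}S+1$.

b) *A family of subsolutions.* In the cylinder $[t_1,t_2]\times\overline B_R$, solve the problem

$$A_\varepsilon F=-h,\qquad F=0\ \text{ for }t=t_2\text{ and for }|x|=R.$$

The equation is smooth and uniformly parabolic there. It therefore has a solution that is continuous in the closed cylinder and smooth inside (Friedman, 1964, Ch. 3). Extend $F$ by zero to $|x|>R$.

Let $y(t)$ be the process given by the superposition principle for $p$. Let $\tau_R$ be the first time when $|y|\ge R$, or $t_2$ if there is none. Itô's formula, applied in smaller cylinders and passed to the limit, gives

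$$\mathsf E\,F(t_1,y(t_1))=\mathsf E\int_{t_1}^{\tau_R}h(t,y(t))\,dt\ \longrightarrow\ \int_{Q'}hp\qquad(R\to\infty).$$

Thus we can fix $R$ such that $\varphi=0$ for $|x|\ge R$, and $F(t_1,x_0)>c/3$ for some $x_0\in B_R$. Changing the sign of $\varphi$ does not affect $h$, so we may assume that $\varphi(t_1,x_0)\ge0$.

For $0\le s\le c/4$, put $F_s=F+s\varphi$. These functions vanish for $t=t_2$ and for $|x|=R$, and

$$F_s(t_1,x_0)>c/3,\qquad A_\varepsilon F_s\ge-e+\delta\,(|f_\varepsilon|+\operatorname{tr}a_\varepsilon). \tag{5}$$

c) *Contact sets.* Put

$$w(x)=\frac\delta2\sqrt{1+|x-x_0|^2},\qquad H_s=F_s-w.$$

Note that $|\nabla w|\le\delta/2$, $\ 0\le D^2w\le(\delta/2)I$, and $w(x_0)\le c/8$. Let $\Gamma_s$ be the set of interior points of the cylinder at which

$$|\nabla H_s|\le\delta/2,\qquad D^2H_s\le0,\qquad \partial_tH_s\le0.$$

On $\Gamma_s$ we have $|\nabla F_s|\le\delta$, and (5) yields

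$$\partial_tH_s+a_\varepsilon:D^2H_s\ \ge\ -e+\frac\delta2\operatorname{tr}a_\varepsilon\ >\ -e.$$

Both terms on the left are nonpositive. Therefore $e>0$ on $\Gamma_s$, and by (4),

$$\Gamma_s\subset S_\varepsilon,\qquad |\partial_tH_s|\le1,\quad |D^2H_s|\le1/\theta\quad\text{on }\Gamma_s. \tag{6}$$

Take any $q\in B_{\delta/2}$ and $\beta\in[0,c/8]$, and let $l(x)=q\cdot(x-x_0)+\beta$. Since $w+l>0$, the function $H_s-l$ is negative for $t=t_2$ and for $|x|=R$. By (5), it is positive at $(t_1,x_0)$. Consider the last time at which its maximum over $x$ equals zero. Any maximum point at that time belongs to $\Gamma_s$, and there $H_s=l$, $\nabla H_s=q$.

Consequently, the image of $\Gamma_s$ under the smooth map

$$(t,x)\mapsto\big(\nabla H_s,\ H_s-\nabla H_s\cdot(x-x_0)\big)$$

contains $B_{\delta/2}\times[0,c/8]$. The absolute value of its Jacobian is $|\partial_tH_s\det D^2H_s|$, which is at most $\theta^{-m}$ on $\Gamma_s$. The area formula gives $\operatorname{mes}\Gamma_s\ge\kappa$.

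d) *Overlapping.* The $J$ sets $\Gamma_s$ with $s=jc/(4J)$, $j=1,\dots,J$, lie in $S_\varepsilon$, and $J\kappa>\operatorname{mes}S_\varepsilon$. So two of them, $\Gamma_s$ and $\Gamma_{s'}$, have a common point. Since $H_s-H_{s'}=(s-s')\varphi$, at this point

$$|\nabla\varphi|+|D^2\varphi|\le\frac{\delta+2/\theta}{|s-s'|}\le C.$$

Such a point exists in $S_\varepsilon$ for all small $\varepsilon$, and hence, by compactness, in $S$. □

The smoothing in a) is customary in proofs of the superposition principle. Step c) is the Aleksandrov–Bakelman–Pucci argument in the parabolic form of Krylov (1976) and Tso (1985). Estimates of second derivatives for uniformly elliptic operators with measurable coefficients go back to Evans (1985) and Lin (1986). In (3), the operator may degenerate arbitrarily outside $S$, and only the $L_1(\rho)$ norm appears on the right.

**Lemma 1.** Let $\rho$ satisfy (2), let $\varphi_n\in\mathcal D$, and let $\int|A\varphi_n|\,d\rho\to0$. Then

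(i) $\liminf_n(|\nabla\varphi_n|+|D^2\varphi_n|)=0$ holds $\rho$-a.e. on $\{\det a>0\}$;

(ii) $\liminf_n\,a\nabla\varphi_n\cdot\nabla\varphi_n=0$ holds $\rho$-a.e. on $Q$.

**Proof.** If (i) fails, there are $\theta>0$, an index $n_0$, and a compact set $S$ with $\rho(S)>0$ on which $a\ge\theta I$ and $|\nabla\varphi_n|+|D^2\varphi_n|\ge\theta$ for all $n\ge n_0$. This contradicts (3).

To prove (ii), take the process $y$ given by the superposition principle. The continuous martingales

$$N_n(t)=\varphi_n(t,y(t))-\int_0^tA\varphi_n(s,y(s))\,ds$$

satisfy $\mathsf E|N_n(T)|\le\int|A\varphi_n|\,d\rho\to0$. By Doob's inequality, $\sup_t|N_n(t)|\to0$ in probability. Hence their quadratic variations $2\int_0^Ta\nabla\varphi_n\cdot\nabla\varphi_n\,dt$ also tend to zero in probability. It follows that $\int\min(1,a\nabla\varphi_n\cdot\nabla\varphi_n)\,d\rho\to0$, and Fatou's lemma gives (ii). □

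## 2. SPLITTING OF SOLUTIONS OF A CONTROLLED FOKKER–PLANCK EQUATION

Now let the coefficients in (1) be Borel functions of $(z,t,x,u)$. Here $u\in\mathbb R^r$ is a control, and $z$ is a parameter from a standard Borel space $Z$. Let $\nu$ be a probability measure on $Z\times\mathbb R^m$.

Given a probability measure $\mu$ on $Z\times Q\times\mathbb R^r$, we regard $z,t,x,u$ as random variables with joint law $\mu$. We call $\mu$ a *solution with initial law $\nu$* if $\mathsf E(|f|+\operatorname{tr}a)<\infty$ and

$$T\,\mathsf E\,[\psi(z)\,A\varphi]=-\int\psi(z)\,\varphi(0,x)\,d\nu \tag{7}$$

for all bounded Borel $\psi$ and all $\varphi\in\mathcal D$. A solution is *pure* if $u$ is almost surely a Borel function of $(z,t,x)$.

A bar will denote the conditional expectation given $(z,t,x)$, and $\bar A$ the operator with coefficients $\bar f,\bar a$. Equation (7) involves only $\bar A$ and the law of $(z,t,x)$.

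Take $\varphi=\chi(t)\zeta(x/R)$ with a cut-off function $\zeta$, and let $R\to\infty$. This shows that $t$ is uniformly distributed and independent of $z$, and that $z$ has the same law under $\mu$ and $\nu$. Denote by $\rho^z$ the conditional law of $(t,x)$ given $z$, multiplied by $T$. Using a countable $C^2$-dense set of test functions, we see that for almost every $z$ the measure $\rho^z$ satisfies (2) for $\bar A$.

Let $\lambda$ be a finite or countable family of signs $\pm1$, and let $P$ be the law of independent fair signs. A *splitting* of $\mu$ is a solution with the enlarged parameter $(z,\lambda)$, the same coefficients and the initial law $\nu\otimes P$, under which $(z,t,x,u)$ still has law $\mu$.

A splitting of a splitting is again a splitting. An infinite sequence of successive splittings has a limit by Kolmogorov's extension theorem. The limit is also a splitting: (7) holds for functions $\psi$ involving finitely many stages, and hence for all $\psi$ by the monotone class theorem.

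Put $\Omega_+=\{\det\bar a>0\}$. We will assume that

$$a=\bar a\quad\text{and}\quad f-\bar f\in\operatorname{Im}\bar a\qquad\text{a.s. outside }\Omega_+. \tag{8}$$

In other words, outside $\Omega_+$ the matrix $a$ and the orthogonal projection of $f$ onto $\ker a$ are functions of $(z,t,x)$. So, for any splitting, both relations in (8) remain true outside the original set $\Omega_+$ when the bar refers to the enlarged parameter.

**Lemma 2.** Let a solution $\mu$ satisfy (8), and let $\det a>0$ a.s. on $\Omega_+$. Then $\mu$ has a pure splitting.

**Proof.** Let $\xi$ be the image of $u$ under a Borel isomorphism of $\mathbb R^r$ onto $[0,1]$. Starting from $\mu_0=\mu$, we add one sign at a time.

Suppose that $\mu_k$, with parameter $z^k=(z,\lambda_1,\dots,\lambda_k)$, has been constructed. Put $\xi_k=\mathsf E(\xi\mid z^k,t,x)$. Let $\mathcal R_k\subset L_1(\mu_k)$ be the linear span of the functions $\psi(z^k)A\varphi$, and let $d_k$ be the distance from $\xi-\xi_k$ to $\mathcal R_k$. By the Hahn–Banach theorem, there is a Borel function $h_k(z^k,t,x,u)$ such that

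$$|h_k|\le1,\qquad h_k\perp\mathcal R_k,\qquad \mathsf E\,[h_k(\xi-\xi_k)]=d_k.$$

Define $\mu_{k+1}$ by letting $\lambda_{k+1}=\pm1$ with conditional probabilities $(1\pm h_k)/2$. The orthogonality gives

$$\mathsf E\,\big[\chi_{\{\lambda_{k+1}=\pm1\}}\,\psi(z^k)A\varphi\big]=\tfrac12\,\mathsf E\,[\psi(z^k)A\varphi],$$

so $\mu_{k+1}$ is a splitting of $\mu_k$.

Pass to the limit splitting. In the rest of the proof, the bar refers to its parameter $(z,\lambda)$. The bounded martingale $\xi_k$ converges in $L_1$ to $\bar\xi$, and therefore

$$d_k=\mathsf E\,[\lambda_{k+1}(\xi-\xi_k)]=\mathsf E\,[\lambda_{k+1}(\xi_{k+1}-\xi_k)]\to0.$$

Thus $\xi-\bar\xi$ lies in the $L_1$ closure of $\bigcup_k\mathcal R_k$. Choose functions $\varphi_n(z,\lambda,t,x)$, each a finite sum of products $\psi\varphi$, such that

$$\sum_n\mathsf E\,|A\varphi_n-(\xi-\bar\xi)|<\infty.$$

Taking conditional expectations, we get $\sum_n\mathsf E|\bar A\varphi_n|<\infty$. This has two consequences. First,

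$$\xi-\bar\xi=\lim_n\big[(f-\bar f)\cdot\nabla\varphi_n+(a-\bar a):D^2\varphi_n\big]\quad\text{a.s.} \tag{9}$$

Second, $\int|\bar A\varphi_n|\,d\rho^{z,\lambda}\to0$ for almost every $(z,\lambda)$, so Lemma 1 applies to $\rho^{z,\lambda}$.

On $\Omega_+$, the matrix $\bar a$ is an average of positive definite matrices, so it is positive definite. By Lemma 1(i), the limit in (9) is zero there.

Outside $\Omega_+$, we have $a=\bar a$ and $f-\bar f=\bar av$ for some vector $v$. The square of the bracket in (9) is then at most $(\bar av\cdot v)(\bar a\nabla\varphi_n\cdot\nabla\varphi_n)$, and the limit is zero by Lemma 1(ii).

Hence $\xi=\bar\xi$ a.s., that is, the limit splitting is pure. □

The duality used here, between splitting a measure and density of a subspace in $L_1$, is that of Douglas (1964). We now remove the assumption on the individual matrices $a$.

**Theorem 2.** Every solution satisfying (8) has a pure splitting.

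**Proof.** Fix $\varepsilon\in(0,1)$ and put

$$\tilde f=(1-\varepsilon)f+\varepsilon\bar f,\qquad \tilde a=(1-\varepsilon)a+\varepsilon\bar a.$$

These coefficients have the same averages as $f,a$, so $\mu$ is a solution for them as well. They satisfy (8), and $\tilde a\ge\varepsilon\bar a$ is positive definite on $\Omega_+$. By Lemma 2, for the new coefficients there is a splitting $\tilde\mu$ with $u=U(z,\lambda,t,x)$.

Let $\pi_{z,t,x}$ be the conditional law of $u$ under $\mu$. Define $\mu'$ by keeping the $\tilde\mu$-law of $(z,\lambda,t,x)$ and giving $u$ the conditional law

$$(1-\varepsilon)\,\delta_{U(z,\lambda,t,x)}+\varepsilon\,\pi_{z,t,x}.$$

Under $\mu'$, the law of $(z,t,x,u)$ is $(1-\varepsilon)\mu+\varepsilon\mu=\mu$. The averages of the original coefficients $f,a$ under $\mu'$ are the values of $\tilde f,\tilde a$ at $u=U$. Hence $\mu'$ is a splitting of $\mu$ for the original coefficients. Its averaged matrix is positive definite on $\Omega_+$, so, by the remark after (8), $\mu'$ again satisfies (8). Moreover, $\mu'\{u\ne U\}\le\varepsilon$.

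Repeat this construction successively with $\varepsilon=2^{-k}$, and pass to the limit splitting. There $u$ is the almost sure limit of a sequence of Borel functions of the parameter, $t$ and $x$. The limit splitting is therefore pure. □

## 3. REALIZATION OF SLIDING MODES BY ORDINARY CONTROLS

We turn to the stochastic control system with a mixed constraint

$$dx=f(x,u,t)\,dt+\sigma(x,u,t)\,dW,\qquad g(x,u,t)=0. \tag{10}$$

Here $x\in\mathbb R^m$, $u\in\mathbb R^r$, and $f,\sigma,g$ are Borel functions. In particular, $g$ may describe any Borel set of admissible triples $(x,u,t)$. Put $a=\frac12\sigma\sigma^*$.

A *sliding mode* is a pair $(x,\alpha)$ on a filtered probability space, where $x(t)$ is a continuous adapted process and $\alpha_t$ is a progressively measurable family of probability measures on $\mathbb R^r$, with the following properties:

- almost surely, for almost all $t$, the measure $\alpha_t$ is concentrated on $\{u:\ g(x(t),u,t)=0\}$;
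- $\mathsf E\int_0^T\!\int(|f|+\operatorname{tr}a)\,d\alpha_t\,dt<\infty$;
- $x(t)-x(0)-\int_0^t\!\int f\,d\alpha_s\,ds$ is a martingale with quadratic variation $2\int_0^t\!\int a\,d\alpha_s\,ds$.

For $\alpha_t=\sum\alpha^i(t)\,\delta_{u^i(t)}$, the dynamics is

$$dx=\sum\alpha^if(x,u^i,t)\,dt+\sum\sqrt{\alpha^i}\,\sigma(x,u^i,t)\,dW^i$$

with independent Wiener processes $W^i$. An *ordinary process* is a sliding mode with $\alpha_t=\delta_{u(t)}$. After a possible extension of the probability space, it is a weak solution of (10).

The *occupation measure* of a sliding mode is the measure $\mu$ given by

$$\int\ell\,d\mu=\frac1T\,\mathsf E\int_0^T\!\!\int\ell(x(t),u,t)\,\alpha_t(du)\,dt.$$

It determines the joint law of state and control for almost all $t$, and, by continuity of paths, the law of the state for all $t$.

Let $G\subset Q$ be a Borel set, possibly empty, at each point of which

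$$a(x,u,t)=a(x,u',t),\qquad f(x,u,t)-f(x,u',t)\in\operatorname{Im}a(x,u,t) \tag{11}$$

for all admissible $u,u'$. We call a sliding mode *nondegenerate* if, for some such $G$, almost surely for almost all $t$,

$$\det\int a(x(t),u,t)\,\alpha_t(du)>0\qquad\text{or}\qquad(t,x(t))\in G. \tag{12}$$

**Theorem 3.** For every nondegenerate sliding mode there is an ordinary process $(y,u)$ with the same occupation measure. Its control has the form

$$u(t)=U(\lambda,t,y(t)),$$

where $U$ is a Borel function, and $\lambda$ is uniformly distributed on $[0,1]$, known at time zero, and independent of $y(0)$.

**Proof.** We prove a more general assertion, needed below. Let $z$ be a random element of a standard Borel space, measurable at time zero. We construct an ordinary process with $u(t)=U(z,\lambda,t,y(t))$, where $\lambda$ is independent of $(z,y(0))$, that has the same conditional occupation measure given $z$ as the sliding mode. The theorem is the case of constant $z$.

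Let $\mu$ be the occupation measure with $z$ included among the variables, and let $\nu$ be the law of $(z,x(0))$. Itô's formula gives (7). Outside $G$, condition (12) shows that $\bar a$ is an average of positive definite matrices. On $G$, averaging (11) over $u'$ gives both relations in (8). Thus (8) holds, and Theorem 2 provides a pure splitting $u=U(z,\lambda,t,x)$. We regard the signs $\lambda$ as the binary digits of a point of $[0,1]$.

Embed the space of pairs $(z,\lambda)$ in $\mathbb R$ by a Borel injection, and treat this variable as an additional state coordinate with zero drift and zero diffusion. Substitute $u=U$ into $f$ and $a$. The law of $(t,z,\lambda,x)$, multiplied by $T$, then solves the Fokker–Planck equation in dimension $m+1$, and by (7) its initial value is $\nu\otimes P$.

The superposition principle gives a process $(z,\lambda,y(t))$ whose additional coordinate is constant in time. Set $u(t)=U(z,\lambda,t,y(t))$. The occupation measure of $(z,y,u)$ is $\mu$. The integrability condition and the constraint $g=0$ are properties of $\mu$, so they hold for $(y,u)$. □

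The endpoints can be kept as well, and the ordinary process can be placed in any neighborhood of the sliding mode.

**Theorem 4.** Let $(x,\alpha)$ be a nondegenerate sliding mode, let $\varepsilon>0$, and let $\ell_1,\dots,\ell_n$ be bounded Borel functions of $(u,t)$. Then an extension of its probability space carries an ordinary process $(y,u)$, with its own filtration and Wiener process, such that

(i) $y(0)=x(0)$ and $y(T)=x(T)$ almost surely;

(ii) $(y,u)$ and $(x,\alpha)$ have the same occupation measure;

(iii) $\mathsf E\,\|y-x\|_C<\varepsilon$, and for all $j$

$$\mathsf E\,\Big|\int_0^T\ell_j(u(t),t)\,dt-\int_0^T\!\!\int\ell_j(u,t)\,\alpha_t(du)\,dt\Big|<\varepsilon.$$

**Proof.** Take a partition $0=t_0<\dots<t_L=T$ of mesh $\Delta$. Let $z_k$ be the history of the sliding mode up to $t_k$, that is, the path $x|_{[0,t_k]}$ together with the measure $\alpha_t(du)\,dt$ on $[0,t_k]\times\mathbb R^r$.

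Apply the general form of Theorem 3 on $[t_k,t_{k+1}]$ with $z=z_k$. It gives a function $U_k$ and a joint law $P_k$ of $z_k$ and a piece $w_k=(\lambda_k,y_k(\cdot))$. By continuity of paths, $(z_k,y_k(t))$ and $(z_k,x(t))$ have the same law for every $t\in[t_k,t_{k+1}]$. Since $x(t_k)$ is a function of $z_k$, we have $y_k(t_k)=x(t_k)$ under $P_k$.

Extend the original space by independent uniform variables, one for each $k$. Using the $k$-th of them, draw $w_k$ from its $P_k$-conditional law given $z_k$ and given $y_k(t_{k+1})=x(t_{k+1})$. Then $(z_k,w_k)$ has law $P_k$, and the pieces join into a continuous path $y$ with

$$y(t_k)=x(t_k),\qquad k=0,\dots,L. \tag{13}$$

Put $u(t)=U_k(z_k,\lambda_k,t,y(t))$ on $[t_k,t_{k+1})$. This gives (i) and (ii).

Let $\mathcal H_k$ be the $\sigma$-field generated by $z_k,w_0,\dots,w_{k-1}$. The earlier pieces are functions of $z_k$ and of the earlier auxiliary variables. So the conditional law of $(x,\alpha,w_k)$ given $\mathcal H_k$ is the same as given $z_k$.

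For $t\in[t_k,t_{k+1})$, let $\mathcal G_t$ be generated by $\mathcal H_k$, $\lambda_k$ and $y|_{[t_k,t]}$, and let $\mathcal G_T=\mathcal H_L$. These $\sigma$-fields increase with $t$. By the preceding paragraph, each piece retains its martingale property with respect to them. Hence $(y,u)$ is an ordinary process for the filtration $\mathcal G_t$.

It remains to prove (iii). The contributions of the intervals $[t_k,t_{k+1}]$ to the difference of integrals in (iii) are $\mathcal H_{k+1}$-measurable. They have zero conditional means given $\mathcal H_k$, because the conditional occupation measures agree. So they are orthogonal, and the second moment of their sum is at most $4T\Delta\sup|\ell_j|^2$.

For the paths, let $\mu$ be the common occupation measure, and put

$$\omega(R)=T\int_{\{|f|+\operatorname{tr}a>R\}}(|f|+\operatorname{tr}a)\,d\mu.$$

Split the martingale part of $x$ in two, according as $\int\operatorname{tr}a\,d\alpha_t$ exceeds $2R$ or not. The first part has expected total quadratic variation at most $4\omega(R)$, and we apply Doob's inequality to it. To the second we apply the Burkholder–Davis–Gundy inequality with exponent 4 on each interval. Adding the drift, we obtain

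$$\mathsf E\max_k\max_{t\in[t_k,t_{k+1}]}|x(t)-x(t_k)|\le R\Delta+\omega(R)+C_1\,\omega(R)^{1/2}+C_1(R^2T\Delta)^{1/4},$$

where $C_1$ depends only on $m$. The same bound holds for $y$. In view of (13), we get (iii) by taking first $R$ large and then $\Delta$ small. □

Thus the ordinary process satisfies every endpoint constraint $K(x(0),x(T))=0$ that the sliding mode satisfies almost surely. It also has the same expected integral and endpoint costs, and the same law of the state at every time.

The first alternative in (12) concerns only the averaged matrix and needs no uniform bound. For example, given any Borel orthonormal frame on the plane, the laws of planar Brownian motion at all times are realized by a martingale whose noise acts, at each instant, along just one of the two frame vectors. Likewise, the Brownian bridge is a sliding mode of the scalar system $dx=u\,dt+dW$, $u\in\mathbb Z$, obtained by mixing the two integers nearest to $-x/(T-t)$. So an integer-valued control reproduces its laws at all times and brings the state to zero almost surely.

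Theorem 4 is modeled on the approximation theorem of Dmitruk (2002, Theorem 4; see also Dmitruk, 2007) for deterministic systems. That theorem requires the derivative of the constraint operator to be onto, which forces $g_u$ to have full rank, and requires the weights to be bounded away from zero. Here all these hypotheses are replaced by (12), and infinitely many constraints are preserved together with the cost. The deterministic theorem is not a special case, since (12) fails for a genuine sliding mode with $\sigma=0$.

In stochastic control, the chattering lemma approximates relaxed controls without preserving equality constraints. Exact replacement is usually obtained by assuming that the set of drifts, diffusion matrices and costs is convex (El Karoui et al., 1987; Haussmann and Lepeltier, 1990; Lacker, 2015, 2017). For unconstrained problems, dynamic programming can take the place of convexity (Davis, 1973). The mimicking theorems of Gyöngy (1986) and Kurtz and Stockbridge (1998) preserve the laws of the state, but produce averaged coefficients or relaxed feedbacks.

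The closest earlier result that we know is that of Borkar and Ghosh (1990); see also Arapostathis et al. (2012, Sec. 3.2). For a regular, nonsingular and uncontrolled diffusion matrix, they show that the extreme discounted or ergodic occupation measures come from ordinary feedbacks. Together with Choquet's theorem, this gives a stationary counterpart of Theorem 3 for that class of systems. Theorem 3 allows the noise to be controlled, the coefficients to be discontinuous and unbounded, and every individual matrix $a(x,u,t)$ to be singular.

## 4. SHARPNESS OF THE CONDITION AND EXISTENCE OF OPTIMAL CONTROLS

We first show that any violation of the alternative (12) by finitely many control values produces a sliding mode that cannot be realized.

**Theorem 5.** Let vectors $f^i$, symmetric matrices $a^i\ge0$ and weights $\alpha^i>0$, $i=1,\dots,N$, be given, with $\sum\alpha^i=1$. Suppose that $\det\sum\alpha^ia^i=0$ and that the pairs $(f^i,a^i)$ violate (11). Then there is a system (10) with control values $1,\dots,N$ and smooth bounded coefficients, equal to $(f^i,a^i)$ at $x=0$, with the following property. For every $T>0$, the occupation measure of the sliding mode with weights $\alpha^i$ and $x(0)=0$ is not that of any ordinary process.

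**Proof.** Put $\bar a=\sum\alpha^ia^i$. Every $q\in\ker\bar a$ satisfies $a^iq=0$ for all $i$. We can choose a nonzero $q\in\ker\bar a$ and a symmetric matrix $H$ so that the numbers

$$c^i=q\cdot f^i+a^i:H$$

are not all equal. Indeed, if the $a^i$ are not all equal, take any such $q$ and a suitable $H$. Otherwise, some $f^i-f^j$ is not orthogonal to $\ker\bar a$, and we take $H=0$ and a suitable $q$.

Let $\zeta$ be a cut-off function equal to 1 near zero. For small $\varepsilon$, the map

$$\Phi(x)=x+\zeta(x/\varepsilon)\,\frac{Hx\cdot x}{2|q|^2}\,q$$

is a diffeomorphism of $\mathbb R^m$. In the coordinates $\tilde x=\Phi(x)$, take the constant drifts $f^i+(a^i:H)\,q/|q|^2$ and the constant noise coefficients $(2a^i)^{1/2}$. By Itô's formula, in the coordinates $x$ this system has smooth bounded coefficients with the required values at zero.

The function $q\cdot\Phi(x)$ has no martingale part, and under control $i$ it changes at rate $c^i$. Along the sliding mode it equals $\bar ct$, where $\bar c=\sum\alpha^ic^i$. An ordinary process $(y,u)$ with the same occupation measure would also satisfy $q\cdot\Phi(y(t))=\bar ct$, and hence $c^{u(t)}=\bar c$ almost everywhere. But it uses each control value on a set of positive measure. So all $c^i$ would be equal, a contradiction. □

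At every point, the coefficients of this example are obtained from the given ones by a change of variables. Therefore any coordinate-invariant pointwise condition on $(\alpha^i,f^i,a^i)$ that guarantees realizability must imply the alternative (12).

The random parameter in Theorem 3 cannot be dropped. For $dx=u\,dt+dW$ with $u=\pm1$, equal weights and $x(0)=0$, the sliding mode is Brownian motion, with density $p$. A single feedback $U(t,x)$ with the same laws of the state would satisfy $(Up)_x=0$, which is impossible when $|U|=1$.

The separate filtration in Theorem 4 is also necessary. Take $dx=\sqrt u\,dW$ with $u\in\{1,3\}$ and equal weights. If $x$ and $y$ were martingales in one filtration, then $y(T)=x(T)$ would give $y\equiv x$, and so $u\equiv2$.

Finally, consider the problem

$$\begin{gathered}
\mathsf E\int_0^T\ell(x,u,t,\rho_t)\,dt+\Psi(\rho_{0T})\to\min,\\
dx=f(x,u,t,\rho_t)\,dt+\sigma(x,u,t,\rho_t)\,dW,\\
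u\in V,\qquad g(x,u,t)=0,\qquad \rho_t\in\mathcal C_t\ \ \forall\,t,\qquad \rho_{0T}\in\mathcal K.
\end{gathered} \tag{14}$$

Here $\rho_t$ is the law of $x(t)$, the law $\rho_0$ is prescribed, and $\rho_{0T}$ is the law of $(x(0),x(T))$. Spaces of measures carry the weak topology. In particular, the terminal law may be prescribed exactly.

**Corollary.** Let $V$ be compact, let $g$ be continuous, and let $f,\sigma,\ell$ be bounded and continuous, with $\det\sigma\sigma^*>0$ everywhere. Let $\Psi$ be real-valued and lower semicontinuous, and let $\mathcal C_t$, $\mathcal K$ be closed. If (14) has an admissible sliding mode, then it has an optimal ordinary process, and this process is also optimal among sliding modes.

**Proof.** An optimal sliding mode exists by the standard compactness argument (El Karoui et al., 1987; Lacker, 2017). Indeed, the laws of the admissible pairs $(x,\alpha_t(du)\,dt)$ are tight, since the coefficients are bounded and $V$ is compact. Along a weakly convergent sequence, $\rho_{0T}$ and all $\rho_t$ converge. The martingale identities pass to the limit by continuity, and so does the mixed constraint, written as $\mathsf E\int\!\!\int\min(1,|g|)\,d\alpha_t\,dt=0$. The cost is lower semicontinuous.

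Substitute the laws $\rho_t$ of an optimal sliding mode into the coefficients. This gives a system of the form (10), for which the sliding mode is nondegenerate. The ordinary process from Theorem 4 has the same $\rho_t$, the same $\rho_{0T}$ and the same occupation measure. Hence it is admissible in (14) and has the same cost. □
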